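# Complete Causal Discovery from an Arbitrary Collection of Conditioning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only some conditional independence (CI) tests are reliable, causal discovery can be restricted to a collection $\mathcal C$ of conditioning sets. Lee, Ribeiro and Kocaoglu (2025) introduced the $\mathcal C$-PC algorithm for this setting, and their main theorem states that it is sound for the $\mathcal C$-essential graph. We show that soundness can fail when $\mathcal C$ is not closed under subsets, and we give an algorithm that is sound and complete for every $\mathcal C$ containing the empty set. Call a member of $\mathcal C$ exceptional if one of its subsets is missing from $\mathcal C$, and let $u$ be the number of variables in exceptional sets. On $n$ variables, the algorithm finds the $\mathcal C$-essential graph and all possible pairwise ancestral relations in time $|\mathcal C|^3n^{O(3^u)}$. Under the exponential time hypothesis, the exponent cannot be lowered to $2^{o(u)}$. Thus complete learning takes polynomial time when both the number and the size of the exceptional sets are bounded. We show that it is coNP-hard when only one of the two is bounded.

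## 1 INTRODUCTION

Constraint-based causal discovery recovers features of a causal directed acyclic graph (DAG) from CI tests (Spirtes et al., 2001). The reliability of a test depends strongly on its conditioning set, so it is useful to let the analyst choose which sets are used. Many DAGs, with different skeletons, may then fit the answers. An algorithm is *sound* if everything it reports holds in all of these DAGs. It is *complete* if it reports everything, of the kind under study, that holds in all of them.

**Related work.** Textor et al. (2015) study marginal tests. For all conditioning sets of size at most $k$, Wienöbst and Liśkiewicz (2020) show that the union of the fitting DAGs represents a single Markov equivalence class, and they compute it. For the same tests, Kocaoglu (2023) introduces the $k$-essential graph and the $k$-PC algorithm, which is sound but not complete. Lee et al. (2025) carry this framework over to an arbitrary collection containing the empty set. Their Theorem 3.11 asserts soundness only.

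Solver-based methods accept arbitrary CI statements, but have no polynomial time guarantee (Hyttinen et al., 2013). On the negative side, Verma and Pearl (1993) prove that deciding whether a DAG fits the tests of order $n-2$ is NP-complete. Wang and Zhou (2026) prove that complete orientation is NP-hard with latent variables and background knowledge. Our lower bound uses neither, and it holds even when a fitting DAG is given.

**Our results.** We give a five-variable counterexample to the soundness of $\mathcal C$-PC (Section 3.1). We replace the soundness statement by a soundness and completeness theorem for arbitrary collections, with polynomial running time for each fixed $u$ (Theorem 3.7). The main difficulty is the case $u>0$, where separating sets no longer identify colliders. We then show that the exponential growth of the exponent is necessary under the exponential time hypothesis (Theorem 3.8). This cost comes from the tails: when $u=O(\log n)$, all arrowheads can be found in quasi-polynomial time, while deciding one tail is coNP-complete.

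## 2 BACKGROUND

The true DAG $D$ has vertex set $V$, with $|V|=n\ge2$. There are no latent or selection variables. Directed edges are called *arcs*. We write $Pa_H$, $An_H$ and $De_H$ for parents, ancestors and descendants in a DAG $H$. A vertex is its own ancestor and descendant. Inclusions and intersections of graphs refer to their arc sets. Throughout, $\mathcal C$ is an explicitly listed collection of subsets of $V$ with $\emptyset\in\mathcal C$.

**Definition 2.1** (d-separation). A walk, which may repeat vertices and edges, is *open given $C$* if every occurrence of a collider is in $C$ and every other occurrence of a vertex, including the endpoints, is outside $C$. Vertices $a,b\notin C$ are *d-connected* given $C$ if an open walk joins them, and *d-separated* otherwise.

This is equivalent to the usual definition by paths (Shachter, 1998). For $a\notin C$, let $N_C(a)$ be the set of vertices d-connected to $a$ given $C$ in $D$, including $a$. A *$C$-clique* is a set $K\subseteq V\setminus C$ with $K\subseteq N_C(a)$ for all $a\in K$.

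**Definition 2.2** ($\mathcal C$-Markov equivalence). Two DAGs are *$\mathcal C$-Markov equivalent* if they have the same d-separations given every $C\in\mathcal C$. A DAG that is $\mathcal C$-Markov equivalent to $D$ is called a *solution*.

**Assumption 2.3** (Causal Markov condition and $\mathcal C$-faithfulness). For $C\in\mathcal C$ and distinct $a,b\notin C$, the CI oracle reports independence exactly when $b\notin N_C(a)$.

**Definition 2.4** ($\mathcal C$-closure; Lee et al., 2025). The *relation* of distinct vertices $x,y$ in a DAG $H$ is $x\to y$ if $x\in An_H(y)$, is $x\leftarrow y$ if $y\in An_H(x)$, and is $x\leftrightarrow y$ otherwise. The pair is *$\mathcal C$-covered* if no member of $\mathcal C$ that avoids $x,y$ d-separates them. The *$\mathcal C$-closure* $\mathcal S_{\mathcal C}(H)$ joins each $\mathcal C$-covered pair by its relation.

**Definition 2.5** ($\mathcal C$-essential graph). Let $R(x,y)$ be the set of relations that $x,y$ have in solutions. The *$\mathcal C$-essential graph* $\varepsilon_{\mathcal C}(D)$ records $R(x,y)$ on each $\mathcal C$-covered pair. The sets $\{\to,\leftrightarrow\}$, $\{\to,\leftarrow\}$ and $\{\to,\leftarrow,\leftrightarrow\}$ are drawn as $\circ\!\!\to$, $-$ and $\circ\!-\!\circ$.

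Thus $\varepsilon_{\mathcal C}(D)$ is the edge union of the closures of all solutions. Lee et al. take the union over the closures that are Markov equivalent to $\mathcal S_{\mathcal C}(D)$. The two definitions agree whenever their Theorem 3.6 holds, which says that DAGs are $\mathcal C$-Markov equivalent exactly when their closures are Markov equivalent. Section 3.1 shows that in general only Definition 2.5 is determined by the tests.

An arc $p\to q$ is *reversible* (also called covered) if $Pa(q)=Pa(p)\cup\{p\}$. We use three classical results.

**Theorem 2.6.**

1. *(Verma and Pearl, 1990) Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders.*
2. *(Chickering, 1995) Reversing a reversible arc gives a Markov equivalent DAG. Any two Markov equivalent DAGs are joined by a sequence of such reversals that reverses exactly the arcs on which they differ, each once.*
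3. *(Dor and Tarsi, 1992) In polynomial time, one can orient the undirected edges of a partially directed graph to obtain a DAG with no new unshielded collider, or report that this is impossible.*

## 3 COMPLETE LEARNING FROM AN ARBITRARY COLLECTION OF CONDITIONING SETS

We start with an example, then introduce the objects that the algorithm searches over. Subroutines are in Appendix A and proofs are in Appendix C.

### 3.1 $\mathcal C$-PC IS NOT SOUND FOR ARBITRARY COLLECTIONS

Let $D$ have the arcs
$$a\to c,\quad a\to d,\quad a\to e,\quad b\to d,\quad b\to e,$$
and let $\mathcal C=\{\emptyset,\{a,e\}\}$. The empty set separates $b$ from $a$ and from $c$. Only $\{a,e\}$ separates $c$ from $d$. All other pairs are $\mathcal C$-covered.

Run $\mathcal C$-PC, trying the empty set first. It orients the collider $b\circ\!\!\to e\leftarrow\!\!\circ\, c$. It does not orient $\langle c,e,d\rangle$ as a collider, because $e$ is in the separating set. Rule $\mathcal R1$ of Zhang (2008) then gives $e\to d$. However, $\mathcal S_{\mathcal C}(D)$ contains $e\leftrightarrow d$. So Theorem 3.11 of Lee et al. fails under either definition of the essential graph.

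Adding $e\to d$ to $D$ gives another solution. Its closure contains $c\leftrightarrow e\to d$, whereas that of $D$ contains the unshielded collider $c\leftrightarrow e\leftrightarrow d$. So their Theorem 3.6 fails as well, and the tests do not determine the Markov equivalence class of the closure.

### 3.2 THE CORE AND THE EXCEPTIONAL SETS

**Definition 3.1** (Core). The *core* $\mathcal C_0$ consists of the members of $\mathcal C$ all of whose subsets are in $\mathcal C$. The other members are *exceptional*. Let $U_0$ be the union of the exceptional sets and let $u=|U_0|$. A *core solution* is a DAG that is $\mathcal C_0$-Markov equivalent to $D$.

**Definition 3.2** (Admissible arcs). An arc $a\to b$ is *admissible* if, for every $B\in\mathcal C_0$ with $a\notin B$,

- $N_B(a)\subseteq N_B(b)$ when $b\notin B$, and
- $N_B(a)$ is a $B$-clique when $b\in B$.

The first condition comes from the edge removal rule of Wienöbst and Liśkiewicz (2020). The next lemma is a version of their representation theorem for the core.

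**Lemma 3.3.** *The core solutions that are maximal under inclusion form one Markov equivalence class $\mathcal M$. In this class, $a$ and $b$ are adjacent if and only if $a\to b$ or $b\to a$ is admissible. An unshielded triple $\langle a,v,b\rangle$ is a collider if and only if neither $v\to a$ nor $v\to b$ is admissible.*

**Definition 3.4** (Labelings and hosts). A *labeling* $L$ assigns a set $L_C(v)$ to each exceptional $C$ and each vertex $v$. If $v\notin C$, then $L_C(v)=N_C(v)$. If $v\in C$, then $L_C(v)$ is a possibly empty $C$-clique. The directed graph $F_L$ contains $a\to b$, for $a\ne b$, if
$$L_C(a)\subseteq L_C(b)\quad\text{for every exceptional } C \text{ with } a\notin C .$$
A *host* is a DAG $M\cap F_L$ with $M\in\mathcal M$. Fix a topological order of the strong components of $F_L$. Let $E_L$ be the set of all admissible arcs from an earlier component to a later one.

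**Intuition of Definition 3.4.** Given $C$, the parents outside $C$ of a vertex $c\in C$ all have the same dependences. The label $L_C(c)$ is a guess of these dependences. Once the labels are fixed, arcs can be screened one at a time.

Few labelings are needed. For each $c\in U_0$, choose a set $\Pi_c\subseteq V$ with at most one element outside $U_0$. For exceptional $C\ni c$, put $L_C(c)=N_C(a)$ for the first $a\in\Pi_c\setminus C$, and $L_C(c)=\emptyset$ if there is no such $a$. Let $\mathcal L$ be the list of labelings obtained in this way, discarding choices that do not give cliques. Then $|\mathcal L|\le(2^u(n+1))^u$.

**Lemma 3.5.** *(a) Every d-connection in a host, given a member of $\mathcal C$, holds in $D$. Hence a DAG that contains a solution and is contained in a host is a solution.*

*(b) Every solution is contained in a host $M\cap F_L$ with $L\in\mathcal L$ and $E_L\subseteq M$.*

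To realize the relation $x\leftrightarrow y$, we must also remove arcs from a host.

**Definition 3.6** (Cuts). Fix a pair $T=\{x,y\}$ and put $U=U_0\cup T$. For a host $G$ and $A\subseteq V\setminus T$, the *cut* $G_A$ is obtained by deleting every arc from $V\setminus A$ into $A\cup T$. A set is *small* if it belongs to $\mathcal C_0$ or is contained in $U$.

In $G_A$, all proper ancestors of vertices in $A\cup T$ lie in $A$. In particular, the relation of $x,y$ in $G_A$ is $x\leftrightarrow y$. Every subset of a member of $\mathcal C$ is small.

### 3.3 A SOUND AND COMPLETE ALGORITHM

There can be exponentially many hosts, and each has exponentially many cuts. Two subroutines select those that matter. $\mathrm{Orient}(E,S)$ finds a member of $\mathcal M$ that contains the arcs $E$ and greedily directs edges away from the vertices of the sequence $S$. $\mathrm{Prefix}(G,Y)$ builds a set $A$ by a local rule, which it overrides on $Y$.

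**Algorithm 1** Complete learning

**input** A collection $\mathcal C$ and a CI oracle

1. Query all sets $N_C(a)$. Compute $\mathcal C_0$, the admissible arcs and $\mathcal L$. Put $\beta=3^{u+3}$.
2. For each pair $T=\{x,y\}$ and each $L\in\mathcal L$, do the following, skipping choices on which Orient fails.
   - **(a)** For each ordering $S$ of $U$, propose $\mathrm{Orient}(E_L,S)\cap F_L$.
   - **(b)** Let each of $P_x,P_y$ range over the sets formed by a core set and at most one more vertex. Put $E=E_L\cup\{p\to z: z\in T,\ p\in P_z\}$. For each sequence $S$ and each set $Y$ of at most $\beta$ distinct vertices, propose $G_A$, where $G=\mathrm{Orient}(E,S)\cap F_L$ and $A=\mathrm{Prefix}(G,Y)$.
3. Keep the proposals whose d-separations match all answers of the oracle.
4. **return**, for each pair, the relations that it has in the kept proposals.

**Theorem 3.7.** *Under Assumption 2.3, for every collection $\mathcal C$ containing $\emptyset$, Algorithm 1 returns $R(x,y)$ for all pairs $x,y$. In particular, it is sound and complete for $\varepsilon_{\mathcal C}(D)$. It runs in time*
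$$|\mathcal C|^3\,n^{O(3^u)} .$$
*Without Step 2(b), it still determines which of $x\to y$ and $x\leftarrow y$ belong to $R(x,y)$, and hence all arrowheads of $\varepsilon_{\mathcal C}(D)$, in time $|\mathcal C|\,2^{O(u^2)}n^{u+O(1)}$.*

In the example of Section 3.1, the core is $\{\emptyset\}$ and $C=\{a,e\}$ is exceptional. Take $L_C(a)=\emptyset$ and $L_C(e)=\{b,d\}$. The hosts that contain $a\to c$ are $D+(e\to d)$ and $D+(d\to e)$, and both are solutions. Cutting either with $T=\{d,e\}$ and $A=\{a,b,c\}$ gives $D$. The correct edge is therefore $d\circ\!-\!\circ\, e$.

### 3.4 TIME COMPLEXITY OF COMPLETE LEARNING

Theorem 3.7 gives polynomial time for any core together with a bounded number of exceptional sets of bounded size. Unless P = NP, neither bound can be dropped. The exponential time hypothesis (ETH) states that 3-SAT on $N$ variables needs time $2^{\Omega(N)}$ (Impagliazzo and Paturi, 2001).

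**Theorem 3.8.** *Given $D$, $\mathcal C$, $x$ and $y$, deciding whether $\varepsilon_{\mathcal C}(D)$ contains $x\to y$ is coNP-complete. This holds even if the core consists of all sets of size at most two and either*

1. *there is one exceptional set, of size $O(\log n)$, or*
2. *every exceptional set has size $17$.*

*Under ETH, no algorithm solves the problem in time $(n|\mathcal C|)^{2^{o(u)}}$.*

## 4 CONCLUSION

We have given a sound and complete algorithm for causal discovery from any collection of conditioning sets that contains the empty set. Its running time is polynomial for fixed $u$, with an exponent $2^{O(u)}$ that cannot be made subexponential under ETH. The results concern a CI oracle, and the exponent is too large for direct practical use. We do not know whether time $f(u)\,(n|\mathcal C|)^{O(1)}$ is achievable. Under ETH, Theorem 3.8 excludes $f(u)=2^{2^{o(u)}}$.

# Supplementary Material

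## A ALGORITHMS

Call a set of arcs *extendable* if some member of $\mathcal M$ contains it. We can test this, and find such a member, in polynomial time. Orient the given arcs and the colliders of Lemma 3.3 in the skeleton, apply Theorem 2.6(3), and check the result.

**Algorithm 2** $\mathrm{Orient}(E,(s_1,\dots,s_r))$

1. Put $E_0=E$. For $i=1,\dots,r$, obtain $E_i$ from $E_{i-1}$ by adding every arc $s_i\to v$ for which $E_{i-1}\cup\{s_i\to v\}$ is extendable.
2. **return** a member of $\mathcal M$ containing $E_r$, or fail if there is none.

**Algorithm 3** $\mathrm{Prefix}(G,Y)$

1. Start with $A=\emptyset$ and visit the vertices $a\notin T$ in reverse topological order of $G$.
2. Call $a$ *needed* if it has a child $b\in A\cup T$ in $G$ such that $Pa_G(a)$ is small or $Pa_G(a)\not\subseteq Pa_G(b)$.
3. Add $a$ to $A$ if it is needed and not in $Y$, or if it is in $Y$ and not needed.
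4. After all visits, **return** $A$.

## B GRAPH BASICS

A set is *ancestral* if it contains the parents of its members.

**Lemma B.1.** *Let $H$ be a DAG with the same d-separations given $C$ as $D$, and let $a,b\notin C$.*

- *(a) If $a\to b$ is in $H$, then $N_C(a)\subseteq N_C(b)$.*
- *(b) For $c\in C$, the sets $N_C(p)$ with $p\in Pa_H(c)\setminus C$ all equal one $C$-clique.*
- *(c) If $Pa_H(a)\not\subseteq C$, then $N_C(a)=\bigcup_{p\in Pa_H(a)\setminus C}N_C(p)$.*
- *(d) If $Pa_H(a)\subseteq C$ and $De_H(a)\cap C=\emptyset$, then $N_C(a)=De_H(a)$.*
- *(e) If $N_C(a)$ is contained in a $C$-clique, it equals that clique.*
- *(f) An open walk between $a$ and $b$ lies in $An_H(\{a,b\}\cup C)$.*

*Proof.* For (a), append the arc to an open walk ending at $a$. For (b), let $p,p'$ be parents outside $C$, possibly equal. An open walk ending at $p$ and one starting at $p'$ can be joined by $p\to c\leftarrow p'$. For (c), take an open walk ending at $a$. If its last edge points into $a$, delete that edge. Otherwise append $a\leftarrow p$ for any parent $p\notin C$. The reverse inclusion is (a).

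In (d), an open walk must leave $a$ through a child and never reaches a collider, so it is directed. Every directed path from $a$ is open. Part (e) holds because the clique contains $a$. For (f), following the arcs of the walk forward from any vertex leads to a collider or an endpoint. □

**Lemma B.2.** *Fix $C$. Let $L(v)=N_C(v)$ for $v\notin C$, and let $L(v)$ be a $C$-clique for $v\in C$. Suppose that $L(a)\subseteq L(b)$ for every arc $a\to b$ of a DAG $H$ with $a\notin C$. Then every d-connection in $H$ given $C$ holds in $D$.*

*Proof.* Split an open walk from $a$ to $b$ at its colliders $c_1,\dots,c_r$. Each piece consists of two directed paths, possibly trivial, that leave a top vertex outside $C$. Call these vertices $t_0,\dots,t_r$. Labels increase along the paths, so $N_C(t_{i-1})=L(c_i)=N_C(t_i)$ by Lemma B.1(e). Also $t_0\in N_C(t_0)\subseteq N_C(a)$. Hence $a\in N_C(t_0)=N_C(t_r)\subseteq N_C(b)$. □

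## C PROOFS

### C.1 PROOF OF LEMMA 3.3

By Lemma B.1(a,b), every arc of a core solution is admissible. The ends of an admissible arc are $\mathcal C_0$-covered.

**Lemma C.1.** *If adding an admissible arc $a\to b$ to a core solution $H$ creates no cycle, the result is a core solution.*

*Proof.* Fix $B\in\mathcal C_0$. We apply Lemma B.2, labeling each vertex of $B$ by the common set $N_B(p)$ of its parents outside $B$, or by $\emptyset$ if there are none. It only remains to show that $N_B(a)=N_B(p)$ when $b\in B$, $a\notin B$ and $p\in Pa_H(b)\setminus B$.

Put $B'=B\setminus De_H(b)\in\mathcal C_0$. By admissibility, $H$ has a walk from $a$ to $b$ that is open given $B'$. Stop it at its first visit to $b$. By Lemma B.1(f), it contains no other descendant of $b$, so its last edge points into $b$. Appending $b\leftarrow p$ gives a walk that is open given $B$. Thus $p\in N_B(a)$. Both $N_B(a)$ and $N_B(p)$ are $B$-cliques, so they are equal. □

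**Lemma C.2.** *If $a,b$ are $\mathcal C_0$-covered and a directed path of admissible arcs leads from $a$ to $b$, then $a\to b$ is admissible.*

*Proof.* Let $a\notin B\in\mathcal C_0$. If the path avoids $B$, then $N_B(a)\subseteq N_B(b)$. Otherwise, let $a'$ precede its first vertex in $B$. Then $N_B(a)\subseteq N_B(a')$, so $N_B(a)$ is a $B$-clique. If $b\notin B$, this clique contains $b$ and is therefore contained in $N_B(b)$. □

**Proof of Lemma 3.3.** Let $M$ be a maximal core solution. Suppose that $a\to b$ is admissible and $a,b$ are nonadjacent. By Lemma C.1, $M$ has a directed path from $b$ to $a$. Then $b\to a$ is admissible by Lemma C.2 and can be added by Lemma C.1, a contradiction. This identifies the skeleton.

In an unshielded non-collider $\langle a,v,b\rangle$, one of $v\to a$ and $v\to b$ is an arc, hence admissible. Now let $a\to v\leftarrow b$ be an unshielded collider and suppose that $v\to b$ is admissible. Let $B\in\mathcal C_0$ avoid $a,b$. If $v\in B$, the collider connects $a$ and $b$. Otherwise $a\in N_B(v)\subseteq N_B(b)$. So $a,b$ are $\mathcal C_0$-covered, and Lemma C.2 makes them adjacent, a contradiction. The case of $v\to a$ is symmetric.

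By Theorem 2.6(1), all maximal core solutions are Markov equivalent. Conversely, a DAG in their class is a core solution in which the ends of every admissible arc are adjacent, so it is maximal. □

We record one consequence. Its proof restricts a separator to ancestors, as in Tian et al. (1998).

**Lemma C.3.** *Suppose that some $M\in\mathcal M$ contains $a\to v\to b$ with $a,b$ nonadjacent. If a core solution $H$ contains $a\to v$, then $v\in An_H(b)$.*

*Proof.* By Lemmas 3.3 and C.2, some $B\in\mathcal C_0$ separates $a,b$. Put $B'=B\cap An_H(\{a,b\})$. By Lemma B.1(f), a walk in $H$ between $a$ and $b$ that is open given $B'$ is also open given $B$. So $B'$ separates $a,b$ in $H$. Since $B'\in\mathcal C_0$, it also separates them in $M$, which forces $v\in B'$. As $v\notin An_H(a)$, we get $v\in An_H(b)$. □

### C.2 PROOF OF LEMMA 3.5

*Proof.* (a) For core sets, use the inclusion of the host in $M$. For exceptional sets, use Lemma B.2. The second assertion follows because adding arcs preserves d-connections.

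(b) Let $H$ be a solution. Let $\Pi_c$ consist of $Pa_H(c)\cap U_0$ and one parent outside $U_0$, if there is one. By Lemma B.1(a,b), this gives a labeling $L\in\mathcal L$ with $H\subseteq F_L$. Hence $H$ has a topological order that lists the strong components of $F_L$ in their fixed order. By Lemma C.1, we can add all admissible arcs that point forward in this order. Extend the result to a maximal core solution $M$. It contains $H$ and $E_L$. □

### C.3 PROOF OF THEOREM 3.7

Fix $T=\{x,y\}$ and a labeling $L$. Write $F=F_L$ and $m=|U|$, so that $2\le m\le u+2$. We first show that Orient can be reached by a controlled sequence of reversals. We then study which arcs can be deleted from a solution. Finally, we carry a solution along the reversals.

Two vertices are *twins* if they have the same label for every exceptional set. A *link* is a directed path of positive length that ends in $U$ and has no interior vertex in $U$. An ordered pair of vertices of $U$ is *linked* if a link leads from the first to the second.

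**Lemma C.4.**

- *(a) If $a\to v\to b$ is in $F$, with $v\notin U$ and $a\neq b$, then $a\to b$ is in $F$.*
- *(b) Twins are joined in both directions in $F$, and they have the same other in-neighbors in $F$.*
- *(c) If $p\to q$ lies inside a strong component of $F$ and $p\notin U$, then $p,q$ are twins.*

*Proof.* Parts (a) and (b) follow from the definition of $F$. For (c), fix an exceptional $C$. Follow a cycle that starts with $p\to q$ until it first meets $C$ or returns to $p$. Labels increase along the way. The last label equals $L_C(p)$, by Lemma B.1(e) if the last vertex is in $C$. Hence $L_C(q)=L_C(p)$. □

For one vertex, the first assertion of the next lemma is close to an orientation property used by Perković et al. (2017).

**Lemma C.5.** *Let $E_L\subseteq E\subseteq M_1\in\mathcal M$. List a set $S\supseteq U$ in a topological order of $M_1$. Then $M_2=\mathrm{Orient}(E,S)$ exists and contains $E$ and all arcs of $M_1$ with tail in $S$.*

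*Consequently, each arc $p\to q$ reversed in the sequence of Theorem 2.6(2) from $M_1$ to $M_2$ belongs to $M_1\setminus E$, has $p\notin S$, and has both ends in one strong component of $F$. If it is in $F$, then it is reversible in the current host, and the next host is obtained by reversing it.*

*Proof.* Let $M',M''\in\mathcal M$ and let $W$ be ancestral in $M'$. Reorient the edges of $M'$ inside $W$ as in $M''$. The result is acyclic, since no arc enters $W$. Vertices outside $W$ keep their parents. Unshielded colliders centered in $W$ lie inside $W$, where $M'$ and $M''$ have the same ones. So the result is in $\mathcal M$. We call this operation *splicing*.

Let $W_i$ be the initial segment of the topological order that ends at $s_i$, with $W_0=\emptyset$. We show by induction that some $M^i\in\mathcal M$ contains $E_i$ and agrees with $M_1$ on all edges not inside $W_i$. Take $M^0=M_1$.

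In $M^{i-1}$, the set $W_i$ is ancestral and the edges at $s_i$ are oriented as in $M_1$. Hence all arcs of $M_1$ leaving $s_i$ enter $E_i$. Start with $M'=M^{i-1}$. Suppose that an arc $s_i\to v$ of $E_i$ is missing from $M'$, so that $v\in Pa_{M'}(s_i)$. Splice, on $An_{M'}(s_i)\subseteq W_i$, a member of $\mathcal M$ that contains $E_{i-1}$ and this arc. This keeps $E_{i-1}$ and all arcs that already leave $s_i$, and it gains $s_i\to v$. Repeating the step gives $M^i$.

A reversed arc $p\to q$ is in $M_1$, while $q\to p$ is in $M_2$, so both are admissible. If $p,q$ were in different components, one of these arcs would belong to $E_L\subseteq M_1\cap M_2$, which is impossible. The last assertion follows from Lemma C.4(b,c). □

**Lemma C.6** (Bypass). *Let $a\to b$ be an arc of a solution $H$. If $Pa_H(a)\subseteq Pa_H(b)$ and $Pa_H(a)$ is not small, then deleting $a\to b$ leaves a solution.*

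*Proof.* Fix $C\in\mathcal C$ and choose $t\in Pa_H(a)\setminus C$. Consider an occurrence of $a\to b$ on an open walk. If the other edge at this occurrence of $a$ is $t'\to a$, replace the two edges by $t'\to b$. Otherwise, replace $a\to b$ by $a\leftarrow t\to b$. The walk stays open and uses $a\to b$ one time fewer. □

Let $H=G_A$ be a cut that is a solution. Then $G$ is a solution too. A set $C\in\mathcal C$ *seals* a vertex $a$ if $Pa_H(a)\subseteq C$ and $De_G(a)\cap C=\emptyset$. A vertex $a\notin U$ is *loose* if $Pa_H(a)\subseteq U$ and no set seals it. The bound on loose vertices below is the source of the exponent $3^u$.

**Lemma C.7.** *In this setting:*

- *(a) If $Pa_H(a)\in\mathcal C_0$, then $Pa_G(a)=Pa_H(a)$.*
- *(b) If $a\notin U$ is not loose and $Pa_H(a)$ is small, then $Pa_G(a)$ is small and $De_G(a)=De_H(a)$. If also $Pa_H(a)\subseteq U$, then $Pa_G(a)\subseteq U$.*
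- *(c) At most $3^m$ loose vertices lie in $A$, and at most $3^m$ lie outside $A$.*

*Proof.* Suppose that $C$ seals $a$. Lemma B.1(d) gives $N_C(a)=De_H(a)$. Since $G$ is a solution, $N_C(a)$ contains $De_G(a)$ and $Pa_G(a)\setminus C$. Therefore $De_G(a)=De_H(a)$ and $Pa_G(a)\subseteq C$.

If $Pa_H(a)\in\mathcal C_0$, this set itself seals $a$. This proves (a), and (b) in that case. In the remaining case of (b), $Pa_H(a)\subseteq U$, so some set seals $a$. That set is exceptional, hence contained in $U$.

For (c), give each loose vertex a profile $(P,Q)$. Here $P$ is its parent set in $H$, and $Q$ is the set of ends of its links in $G$. These are disjoint subsets of $U$, so there are at most $3^m$ profiles. Suppose that distinct loose vertices $a,a'$ share a profile.

Since $P\notin\mathcal C_0$, no core set contains $P$. Let $a\notin B\in\mathcal C_0$. By Lemma B.1(c), $N_B(a)=\bigcup_{p\in P\setminus B}N_B(p)$. This equals $N_B(a')$ if $a'\notin B$. It is a $B$-clique if $a'\in B$, by Lemma B.1(b). So $a\to a'$ is admissible.

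Next let $C$ be exceptional. If $P\not\subseteq C$, then $N_C(a)=N_C(a')$ by Lemma B.1(c). If $P\subseteq C$, then $G$ has a directed path from $a$ to $C$. Stop it at its first vertex $c\in C$. Its initial link can be replaced by a link from $a'$ with the same end. Labels increase along both paths, so $N_C(a)=L_C(c)=N_C(a')$ by Lemma B.1(e).

Thus $a,a'$ are twins that are adjacent in $\mathcal M$, so they are adjacent in $G$. If they are on the same side of $A$, the arc between them is in $H$. This contradicts $P\subseteq U$. □

**Lemma C.8** (Relocation). *Let $H=G_A$ be a solution. Let $p\in A\setminus U$ and $q\notin A\cup U$. Suppose that $p\to q$ is reversible in $G$ and $Pa_G(p)\subseteq U$. Then $H'=G_{A\cup\{q\}}$ is a core solution. If every pair linked in $H$ is linked in $H'$, then $H'$ is a solution.*

*Proof.* The arcs of $H$ missing from $H'$ are the arcs $w\to q$ with $w\in Pa_G(p)\setminus A\subseteq U$. Call them *lost*. By Lemma 3.5(a), it suffices to remove lost arcs from open walks. We may assume that some arc is lost. Then $Pa_H(p)\notin\mathcal C_0$ by Lemma C.7(a).

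*Core sets.* Let $B\in\mathcal C_0$. The set $W=V\setminus De_G(p)$ is ancestral. Put $B'=B\cap W\in\mathcal C_0$. Take an occurrence of a lost arc $w\to q$ on a walk in $H$ that is open given $B$. Follow the walk from $w$, away from this arc, for as long as it stays in $W$. The last vertex $t$ of this stretch is an endpoint or the tail of an arc leaving $W$. Hence $t,w\notin B$ and the stretch is open given $B'$.

It follows that $t\in N_{B'}(w)\subseteq N_{B'}(p)$. By Lemma B.1(c), $t\in N_{B'}(a)$ for some $a\in Pa_H(p)\setminus B'$. An open walk in $H$ witnessing this lies in $W$, by Lemma B.1(f). So it is open given $B$ and has no lost arc. Replace the part from $t$ to $q$ by this walk followed by $a\to q$, which is in both $H$ and $H'$. This removes one occurrence of a lost arc.

*Exceptional sets.* Let $C$ be exceptional, so that $p,q\notin C$. Let $Q$ be the set of vertices reached from $q$ by directed paths in $H$ that avoid $C$. Two vertices of $Q$ are d-connected through $q$ in $H'$. So consider an open walk in $H$ from a vertex $a\notin Q$ to a vertex $b$.

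Each occurrence of a lost arc starts a directed stretch of the walk. Extended as far as possible, this stretch ends at a collider or at the endpoint $b$. Suppose that the stretch starting with $w\to q$ ends at $b$. Then $a\in N_C(w)\subseteq N_C(p)$. Replace the part before this occurrence of $q$ by an open walk in $H$ from $a$ to $p$, followed by $p\to q$.

Now each occurrence of a lost arc starts a directed stretch from a vertex of $U$ to a collider in $C\subseteq U$. Such a stretch is a concatenation of links between vertices of $U$. Replace each link by a link of $H'$ with the same ends. The walk stays open, because the interiors of links avoid $C$. □

The next lemma is the main step.

**Lemma C.9.** *If $x\leftrightarrow y$ belongs to $R(x,y)$, then Step 2(b) considers a host that has a cut which is a solution.*

*Proof.* Take a solution with this relation, and choose $L$ by Lemma 3.5(b). A *state* is a pair $(M,A)$ such that $E_L\subseteq M\in\mathcal M$ and $(M\cap F)_A$ is a solution. A state exists by Lemma 3.5: let $A$ be the set of non-descendants of $T$ in the chosen solution.

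*Choice of the parameters.* Choose a state $(M_1,A_1)$ whose cut has the largest number of linked pairs. Denote its host by $G_1$ and its cut by $H_1$. For each linked pair, fix a shortest link in $H_1$. Let $X$ consist of $U$ and the second vertices of these links. Let $S$ consist of

- the vertices of $U$,
- the loose vertices in $A_1$, and
- for each $z\in X$, one vertex $p_z\in Pa_{G_1}(z)\setminus U$, if there is one.

Then $|S|\le 3^m+m^2+2m\le\beta$. List $S$ in a topological order of $M_1$.

For $z\in T$, put $P_z=Pa_{H_1}(z)$ if this set is in $\mathcal C_0$. Otherwise let $P_z$ be a minimal subset of $Pa_{H_1}(z)$ that is not in $\mathcal C_0$. Step 2(b) tries these choices. Let $M_2=\mathrm{Orient}(E,S)$.

*Persistence of the links.* Suppose that a cut of a host $M\cap F$ is a core solution and contains the first arc of a fixed link $v_0\to\dots\to v_r$. We claim that it contains the whole link.

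The vertices $v_{i-1},v_{i+1}$ are nonadjacent in $\mathcal M$. Otherwise Lemma C.4(a) would put $v_{i-1}\to v_{i+1}$ in $G_1$, hence in $H_1$, and the link would not be shortest. So if the cut contains $v_{i-1}\to v_i$, Lemma C.3 makes $v_i$ an ancestor of $v_{i+1}$ in the cut. The arc $v_i\to v_{i+1}$ of $F$ is then in $M$, and the cut does not delete it. The claim follows by induction.

*The reversals.* Follow the sequence from $M_1$ to $M_2$ in Lemma C.5. For the current DAG $M$, with host $G$, we maintain a state $(M,A)$ satisfying two invariants.

- **(I1)** The cut $H=G_A$ contains the first arc of each fixed link.
- **(I2)** If $a\in A\setminus S$ has a $G$-parent outside $U$, then it has a $G$-parent in $A\setminus U$.

Initially (I1) is clear, and (I2) follows from Lemma C.7(b). Arcs with tail in $U$ are never reversed, so (I1) needs checking only when $A$ changes.

Let $p\to q$ be the next arc reversed, and let $G'$ be the next host. Recall that $p\notin S$. In particular $p\notin U$.

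**Case 1: $p\to q$ is not in $H$.** Then $H\subseteq G'_A$, so $G'_A$ is a solution. Invariant (I2) can be affected only if $p\in A$ and either $q$ loses the parent $p$, or $p$ gains the parent $q\notin U$. In both situations $p\to q$ is in $F$, in the second by Lemma C.4(b,c). Since $p\in A$, the arc would be in $H$, a contradiction.

In the remaining cases, $p\to q$ is in $H$. By Lemma C.5, it is reversible in $G$, and $G'$ is its reversal.

**Case 2: $p,q$ are both in $A$ or both outside $A\cup T$.** The arc is reversible in $H$, and its reversal is $G'_A$. So $G'_A$ is a solution. For (I2), suppose that $p,q\in A$. Then $q$ receives the old parent set of $p$, which satisfied (I2). The only new parent of $p$ lies in $A$.

Otherwise $p\in A$ and $q\notin A$. Put $P=Pa_H(p)$, and note that $P\subseteq Pa_H(q)$.

**Case 3: $P$ is not small.** By Lemma C.6, deleting $p\to q$ from $H$ leaves a solution, and this solution is contained in $G'_A$. Invariant (I2) persists because $P\not\subseteq U$ and $q\notin A$.

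**Case 4: $P\in\mathcal C_0$.** By Lemma C.7(a), $Pa_G(q)=P\cup\{p\}\subseteq A$.

Suppose that $q\in T$. The arcs from $P_q$ to $q$ are in $E\cap F$ and are never reversed. Hence $P_q\subseteq P$, so $P_q\in\mathcal C_0$. By its definition and Lemma C.7(a), $P_q=Pa_{G_1}(q)$. This set contains $p$, because $p\to q$ is in $M_1\cap F$. This contradicts $P_q\subseteq P$.

So $q\notin T$, and adding $q$ to $A$ deletes no arc of $H$. The result is a state satisfying (I1). It satisfies (I2) because $q$ has the parent $p\in A\setminus U$. Now apply Case 2.

**Case 5: $P\subseteq U$.** By (I2), $Pa_G(p)\subseteq U$. So $p$ is the only $G$-parent of $q$ outside $U$.

Suppose that $q\in X$. Since $p\to q$ is in $G_1$, the vertex $p_q$ exists. It is still a parent of $q$, because it belongs to $S$. Then $p=p_q\in S$, a contradiction.

So $q\notin X$, and Lemma C.8 shows that $H'=G_{A\cup\{q\}}$ is a core solution. As $q\notin X$, it contains the first arcs of the fixed links, and therefore the whole links. The cut $H$ also contains these links. By the choice of $(M_1,A_1)$, it has no further linked pairs. Lemma C.8 now shows that $H'$ is a solution. Add $q$ to $A$. Invariant (I2) holds as in Case 4, and Case 2 applies.

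At the end we have a state $(M_2,A)$, as required. □

**Lemma C.10.** *If a host $G$ has a cut that is a solution, then $G_{\mathrm{Prefix}(G,Y)}$ is a solution for some $Y$ with $|Y|\le\beta$.*

*Proof.* Choose a minimal $A$ such that $H=G_A$ is a solution. We claim that a vertex $a\notin U$ that is not loose belongs to $A$ if and only if it is needed with respect to $A$.

Suppose that $a\notin A$ is needed through a child $b\in A\cup T$. Then $Pa_H(a)=Pa_G(a)$ and $a\notin An_H(b)$. If $Pa_G(a)$ is small, this contradicts Lemma C.7(b). Otherwise take $t\in Pa_G(a)\setminus Pa_G(b)$. The arc $t\to b$ is in $F$ by Lemma C.4(a), so $t,b$ are nonadjacent in $\mathcal M$. Lemma C.3 gives $a\in An_H(b)$, again a contradiction.

Suppose that $a\in A$ is not needed. If $Pa_H(a)$ is small, then so is $Pa_G(a)$ by Lemma C.7(b), and $a$ has no child in $A\cup T$. Otherwise, each child $b\in A\cup T$ satisfies $Pa_G(a)\subseteq Pa_G(b)$, hence $Pa_H(a)\subseteq Pa_H(b)$. Lemma C.6 lets us delete these arcs $a\to b$ one at a time. In both cases $G_{A\setminus\{a\}}$ contains a solution, contradicting minimality.

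Let $Y$ be the set of vertices outside $T$ at which membership in $A$ differs from being needed. By the claim and Lemma C.7(c), $|Y|\le m+2\cdot3^m\le\beta$. Whether a vertex is needed depends only on which of its children lie in $A$. So reverse topological induction gives $\mathrm{Prefix}(G,Y)=A$. □

**Proof of Theorem 3.7.** Step 3 keeps only solutions, so every returned relation is in $R(x,y)$. If $x\leftrightarrow y$ is in $R(x,y)$, Lemmas C.9 and C.10 show that it is returned.

Suppose that $x$ is an ancestor of $y$ in some solution. By Lemma 3.5, the same holds in a host $M_1\cap F_L$ that is a solution, with $E_L\subseteq M_1$. Apply Lemma C.5 with $E=E_L$ and $S=U$. Reversing an arc outside $F_L$ removes nothing from the host. Reversing an arc $p\to q$ in $F_L$ gives a Markov equivalent host. In that case $p\ne x$, so a directed path from $x$ to $y$ through this arc contains $t\to p\to q$ for some $t$. It can use $t\to q$ instead. Hence the final host is a solution with the relation $x\to y$, and Step 2(a) proposes it. The relation $x\leftarrow y$ is symmetric. An edge of $\varepsilon_{\mathcal C}(D)$ has an arrowhead at $x$ exactly when $x\to y$ is not in $R(x,y)$.

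The core is computed in order of increasing set size, by checking one-element deletions. Each proposal is built and tested in time $|\mathcal C|\,n^{O(1)}$. Step 2(a) makes at most $n^2|\mathcal L|(u+2)!$ proposals. Step 2(b) makes at most $n^2|\mathcal L|\,|\mathcal C|^2(n+1)^{2\beta+2}$. Both time bounds follow. □

### C.4 PROOF OF THEOREM 3.8

A set separating $x$ and $y$, or a solution in which $x$ is not an ancestor of $y$, certifies a negative answer. So the problem is in coNP.

Satisfiability is NP-complete for formulas in which each clause has three distinct variables and each variable occurs at most four times (Tovey, 1984). Take such a formula with $\nu$ variables, all of which occur, and at least two clauses.

**Codes.** We use a set $\Lambda$, subsets $\Lambda_j$ for variables $j$, and subsets $\Lambda_\ell$ for literals $\ell$. For a clause $\kappa$, put $\Lambda_\kappa=\bigcup_{\ell\in\kappa}\Lambda_\ell$. We require $|\Lambda_j|\ge3$ and
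$$\Lambda_j\subseteq\Lambda_\ell\iff \ell\text{ is a literal of }j,\qquad \Lambda_\ell\subseteq\Lambda_\kappa\iff\ell\in\kappa. \tag{1}$$
In particular, the sets $\Lambda_j$ are pairwise incomparable. We use two such codes.

- *Short code.* Color the variables greedily with nine colors, so that variables sharing a clause have different colors. Give them distinct binary names of length $t=\max(3,\lceil\log_2\nu\rceil)$. Put $\Lambda=\{1,\dots,9\}\times\{0,\dots,t\}\times\{0,1\}$. If $j$ has color $\gamma$ and name $j_1\cdots j_t$, let $\Lambda_j=\{(\gamma,i,j_i):1\le i\le t\}$. Its two literals add $(\gamma,0,0)$ and $(\gamma,0,1)$ respectively. The three literals of a clause have different colors, so (1) holds.
- *Private code.* Each $\Lambda_j$ has three elements of its own, and each literal adds one of its own. Then (1) holds and $|\Lambda_\kappa|=12$.

**The instance.** List the literals as $\ell_1,\dots,\ell_{2\nu}$. The sources of $D$ are $r_1,r_2,r_3,r_4$, a vertex $g_0$, a vertex $e_\kappa$ for each clause, and the elements of $\Lambda$. The other vertices are as follows.

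| Vertex | Parents |
|---|---|
| $x$ | $r_1,r_2,r_3$ |
| $b_1,b_2,b_3$ | $r_1,r_2,r_3,r_4$ |
| $s_j$ | $x$ and $\Lambda_j$ |
| $v_\ell$, for a literal $\ell$ of $j$ | $s_j,b_1,b_2,b_3$ and $\Lambda_\ell$ |
| $g_i$, for $1\le i\le2\nu$ | $g_{i-1},v_{\ell_i}$ |
| $z_\kappa$ | $e_\kappa,b_1,b_2,b_3$, $\Lambda_\kappa$, and $v_\ell$ for $\ell\in\kappa$ |
| $h_\kappa$ | $z_\kappa$ |
| $y$ | $b_1,b_2,b_3$ and all $h_\kappa$ |

Put $c=g_{2\nu}$ and $K=\{x,b_1,b_2,b_3,c\}$. The collection $\mathcal C$ contains all sets of size at most two. With the short code, add the single set $K\cup\Lambda$. With the private code, add the sets $K\cup\Lambda_\kappa$. These are the two cases of the theorem.

The pair $x,y$ is $\mathcal C$-covered. Indeed, each exceptional set contains $x$, and two other vertices cannot block all paths $x\leftarrow r_i\to b_{i'}\to y$. It therefore suffices to show that the formula is satisfiable if and only if $x\notin An_H(y)$ for some solution $H$.

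**From an assignment to a solution.** Given a satisfying assignment, obtain $H$ from $D$ by deleting $s_j\to v_\ell$ for true literals $\ell$ and all arcs $v_\ell\to z_\kappa$ for false literals $\ell$. Then $x\notin An_H(y)$. We show that an occurrence of a deleted arc $p\to q$ can be removed from any open walk.

First let $C$ be exceptional. In $H$, every $s_j$ and every $v_\ell$ has a directed path to $c$ that meets $C$ only at $c$. Replace a deleted arc $s_j\to v_\ell$ by
$$s_j\to\cdots\to c\leftarrow\cdots\leftarrow v_\ell .$$
Replace a deleted arc $v_\ell\to z_\kappa$ by
$$v_\ell\to\cdots\to c\leftarrow\cdots\leftarrow v_{\ell'}\to z_\kappa,$$
where $\ell'\in\kappa$ is true. The ends $p,q$ are outside $C$ and gain no arrowhead, so the walk stays open.

Now let $|C|\le2$. Extend the occurrence backwards to a maximal directed stretch $w\to\cdots\to q$ of the walk. Its first vertex $w$ is an endpoint or a fork, and it is an ancestor of $p$. Choose $r\in\{r_1,r_2,r_3\}\setminus C$ and $b\in\{b_1,b_2,b_3\}\setminus C$. Replace the stretch as follows.

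| First vertex $w$ | Replacement |
|---|---|
| in $\Lambda$, or some $b_i$ | $w\to q$ |
| some $r_i$ | $w\to b\to q$ |
| $x$ | $x\leftarrow r\to b\to q$ |
| $s_j$ | $s_j\leftarrow\lambda\to q$, with $\lambda\in\Lambda_j\setminus C$ |
| $v_\ell$ | $v_\ell\leftarrow b\to q$ |

Each replacement lies in $H$ and keeps the walk open. Hence $H$ is a solution.

**From a solution to an assignment.** Let $H$ be a solution with $x\notin An_H(y)$. As in the analysis of marginal tests (Textor et al., 2015), let $\sigma(v)$ be the set of sources of $D$ that are ancestors of $v$ in $D$. These are the sources in $N_\emptyset(v)$, so $\sigma$ increases along the arcs of $H$. Every non-source has $|\sigma(v)|\ge2$. Hence each source $\rho$ of $D$ is a source of $H$, and $De_H(\rho)=\{v:\rho\in\sigma(v)\}$.

*Each variable has a literal $\ell$ with $v_\ell\in De_H(x)$.* Fix $j$ and an exceptional $C\supseteq\Lambda_j$. By the monotonicity of $\sigma$, the parents of $s_j$ in $H$ lie in $\{r_1,r_2,r_3,x\}\cup\Lambda_j$. No $r_i$ is a parent, because $N_C(r_i)=\{r_1,r_2,r_3,r_4\}$. Thus $Pa_H(s_j)\subseteq C$. Since $s_j\in De_H(r_1)$, the arc $x\to s_j$ is in $H$.

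The source $g_0$ belongs to $N_C(s_j)$. By Lemma B.1(d), $s_j$ has a descendant in $C$, and by monotonicity this descendant is $c$. Let $w$ follow $s_j$ on a directed path to $c$. From $\sigma(s_j)\subseteq\sigma(w)\subseteq\sigma(c)$ and (1), either $w=g_i$ with $i\ge1$, or $w=v_\ell$ for a literal $\ell$ of $j$. The first case is impossible, because the two parents of $g_i$ in $D$ separate it from $s_j$.

*Each clause has a literal $\ell$ with $v_\ell\notin De_H(x)$.* We have $N_{\{z_\kappa\}}(h_\kappa)=\{h_\kappa,y\}$. So the only possible neighbors of $h_\kappa$ in $H$ are $z_\kappa$ and $y$. The vertex $y$ is not a parent, since $\sigma(y)\not\subseteq\sigma(h_\kappa)$. As $h_\kappa\in De_H(r_1)$, we get $z_\kappa\to h_\kappa$. Its d-connection to $y$ given $z_\kappa$ then forces $h_\kappa\to y$. Therefore $z_\kappa\notin De_H(x)$.

Take an exceptional $C\supseteq\Lambda_\kappa$. Since $e_\kappa\in\sigma(z_\kappa)$, no descendant of $z_\kappa$ in $H$ lies in $C$. Also $g_0\in N_C(z_\kappa)$. By Lemma B.1(c,d), $z_\kappa$ has a parent $w\notin C$ in $H$ with $g_0\in N_C(w)$. From $\sigma(w)\subseteq\sigma(z_\kappa)$ and (1), this parent is some $r_i$, some $s_j$, $e_\kappa$, $h_\kappa$, or $v_\ell$ with $\ell\in\kappa$. The vertices $r_i$ and $e_\kappa$ are separated from $g_0$ by $C$. The vertex $h_\kappa$ is a child of $z_\kappa$, and each $s_j$ is a descendant of $x$. So $w=v_\ell$ with $\ell\in\kappa$, and $v_\ell\notin De_H(x)$.

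The literals with $v_\ell\notin De_H(x)$ thus meet every clause and include no complementary pair. The formula is satisfiable, which completes the proof of coNP-hardness.

**The bound under ETH.** Start from a 3-SAT formula of size $N$. Tovey's reduction and the short code give $n|\mathcal C|=N^{O(1)}$ and $u=O(\log N)$. An algorithm running in time $(n|\mathcal C|)^{2^{o(u)}}$ would decide the formula in time $2^{N^{o(1)}}$, contradicting ETH. □
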